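\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\dd}{\mathsf d}
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}[defn]{Assumption}
\newtheorem{remark}[defn]{Remark}
\newtheorem{example}[defn]{Example}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{kor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}

\title{Model reduction for boundary controlled stochastic reaction diffusion systems using the heat equation Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dimension reduction for finite difference discretizations of stochastic reaction diffusion equations with Dirichlet boundary control on a finite time horizon. The reaction term is any dissipative polynomial vanishing at zero. The linear multiplicative L\'evy noise has an analytic profile and bounded, sign preserving jumps. On an interval controlled at both ends, we prove that every subspace that is accurate for the linear deterministic heat equation yields an accurate Galerkin model of the nonlinear stochastic system. The a priori error bound holds for all adapted square integrable controls, is linear in their norm and has a prefactor that is polynomial in the number $n$ of grid points. For fixed $b>0$, accuracy $n^{-b}$ is reached in dimension $O(\log^2 n)$ without noise and, after adding slow sine modes, with Wiener noise. This order is optimal already for the averaged output. With jumps, dimension $\exp(O(\sqrt{\log n}))$ suffices, and a Poisson example shows that this is optimal for approximating the state by a subspace. The upper bounds extend to cubes by tensor products if the noise profile and the control on each face are constant in space.
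\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large system of differential equations by a small one with nearly the same response. If the small system is to be used for control, one needs an error bound that is known before any simulation and holds for every input. For linear systems, balanced truncation (BT) \cite{moore} provides such a bound in terms of two Gramians \cite{enns,glover}. Nonlinear versions of BT go back to \cite{scherpen}. An a priori bound was proved in \cite{besselink} for odd vector fields, using Gramians that satisfy nonlinear inequalities on the whole state space. Gramians built from Volterra kernels \cite{bennergoyal} are an alternative for quadratic systems. Their recent error analysis in \cite{redmann26} rests on a series expansion whose convergence condition involves the size of the control. Kolmogorov widths under nonlinear maps are estimated in \cite{cohen,zuyev}.\smallskip

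For stochastic differential equations (SDEs), the linear theory can be found, e.g., in \cite{bennerdamm}. Redmann \cite{redmann23} extended BT to L\'evy driven SDEs with a drift of one-sided linear growth, see also \cite{redmann25}. His motivating application is a boundary controlled reaction diffusion equation with a cubic nonlinearity. He computes Gramians from linear matrix inequalities, which see the nonlinearity only through a single constant, and observes relative errors below $10^{-6}$ with twenty states. His a priori bound does not explain this, because it needs global one-sided Lipschitz conditions that these Gramians violate. His general estimate contains further terms that depend on the trajectories. We show below that a better choice of global Gramians cannot close this gap. For nonnegative shifts, the eigenvalues of every global monotonicity reachability Gramian of this system decay at most algebraically.\smallskip

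The goal of this paper is to prove that linear information is nevertheless sufficient. We consider the finite difference model of \cite{redmann23} with $n$ grid points on a finite time horizon. We allow any dissipative polynomial vanishing at zero, any analytic noise profile and bounded, sign preserving jumps. Suppose that the range of a matrix $V$ with orthonormal columns approximates, up to $\expn^{-\Lambda}$, all states of the \emph{linear deterministic} heat equation that are reachable with unit energy. We show that the Galerkin model of the \emph{nonlinear stochastic} system then satisfies
\[
\|x-Vx_r\|_{L^2_T}\le n^\kappa\expn^{-c\Theta}\|u\|_{L^2_T}\qquad\text{for all }u\in L^2_T .
\]
Here, $\Theta=\Lambda$ without noise, $\Theta=\Lambda^{2/3}$ for Wiener noise and $\Theta=\log^2\Lambda$ with jumps. In the Wiener case, adding $\Lambda^{3/2}$ sine modes restores $\Theta=\Lambda$. Neither a small control nor a symmetry of the nonlinearity is needed, and the basis is computed without using the nonlinearity or the noise coefficients. Without jumps, this determines the smallest reduced dimension for accuracy $n^{-b}$ up to a constant factor: it is $\log^2n$. With jumps, its logarithm is of order $\sqrt{\log n}$ in the worst case, when the state is approximated by a subspace. Thus two noise processes with the same covariance, and hence the same Gramians in \cite{redmann23}, can require very different dimensions.\smallskip

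The underlying reason is analyticity. Reachable states of the heat equation are holomorphic \cite{martin,darde}, and local reachability results for semilinear equations in spaces of holomorphic functions are given in \cite{laurent,ervedoza}. We need estimates that are uniform in the amplitude of the control and hold on a grid. To this end, we combine the transformation of Doss and Sussmann \cite{doss,sussmann} with lattice versions of the bound of Keller and Osserman \cite{keller,osserman} and of classical analyticity estimates \cite{friedman}. The latter use Brandt's reflection argument \cite{brandt}. The resulting weighted bounds are of the type known from $hp$-approximation \cite{guo}. The three lines theorem then shows that the heat equation Gramian controls all vectors with such bounds.\smallskip

Section \ref{sec_setting} fixes the setting. Section \ref{sec_reg} contains the pathwise regularity theory. In Section \ref{sec_gram}, we discuss the limits of global Gramians and the relevance of the linear one. The reduced model is specified in Section \ref{sec_rom}, and its error is analysed in Section \ref{sec_error}. Section \ref{sec_lower} provides the lower bounds. The lattice estimates are proved in the appendices.

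\section{Setting, notation and goal}\label{sec_setting}

We work on a filtered probability space with a right continuous and complete filtration $(\mathcal F_t)_{t\ge0}$. It carries an adapted $\R^d$-valued L\'evy process $M$ with mean zero whose increments after time $s$ are independent of $\mathcal F_s$. We write $\nu$ for its L\'evy measure, $K=(k_{ij})$ for its covariance matrix and $K_0$ for the covariance of its Gaussian part. For fixed $T>0$, the space $L^2_T$ consists of the progressively measurable processes with $\|u\|_{L^2_T}^2:=\E\int_0^T\|u(t)\|_2^2dt<\infty$.

Let $n\ge2$, $h=1/(n+1)$, $\zeta_j=jh$ and
\[
A_1=h^{-2}\operatorname{tridiag}(1,-2,1)\in\R^{n\times n},\qquad B_1=h^{-2}\begin{bmatrix}e_1&e_n\end{bmatrix}.
\]
The eigenvectors of $-A_1$ are the sine modes $(\sin(\pi l\zeta_j))_{j=1}^n$, $1\le l\le n$, with eigenvalues
\begin{equation}\label{eigs}
\mu_l=4h^{-2}\sin^2(\pi lh/2)\in[4l^2,4h^{-2}].
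\end{equation}
Our main case is space dimension $D=1$, where $A=A_1$ and $B=B_1$. For $D\ge2$, we set $A=\sum_{i=1}^DI^{\otimes(i-1)}\otimes A_1\otimes I^{\otimes(D-i)}$, and $B$ has the column blocks $\mathbf 1_n^{\otimes(i-1)}\otimes B_1\otimes\mathbf 1_n^{\otimes(D-i)}$. This means that each face of the unit cube carries one scalar Dirichlet control. We consider
\begin{subequations}\label{fom}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)+f(x(t))]dt+\sum_{i=1}^dN_ix(t-)dM_i(t),\quad x(0)=0,\label{state}\\
y(t)&=Cx(t),\quad t\in[0,T],
\end{align}
\end{subequations}
with $x(t)\in\R^{n^D}$, where $f$ applies a scalar function $\ff$ to each component. The following is assumed throughout.

\begin{assum}\label{ass}\leavevmode
\begin{itemize}
\item[$(a)$] $\ff$ is a polynomial of odd degree $q\ge3$ with negative leading coefficient and $\ff(0)=0$.
\item[$(b)$] If $D=1$, then $N_i=\diag(\fg_i(\zeta_1),\dots,\fg_i(\zeta_n))$, where $\fg=(\fg_1,\dots,\fg_d)^\top$ is real analytic in a neighbourhood of $[0,1]$. If $D\ge2$, then $\fg$ is constant and $N_i=\fg_iI$.
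\item[$(c)$] $\nu$ has compact support, and $1+\fg(\zeta)^\top z>0$ for all $\zeta\in[0,1]$ and $z\in\operatorname{supp}\nu$.
\end{itemize}
\end{assum}

\begin{example}
The test problems of \cite{redmann23} have $D=1$, Wiener noise, $\fg=(4\sin,4\cos)^\top$ and $\ff(v)=v-v^3$ or $\ff(v)=v(1-v)(v-a)$. They satisfy Assumption \ref{ass}. An interval of another length is covered after rescaling space and time.
\end{example}

The letters $\kappa$ and $c$ denote large and small positive constants that may change from line to line. They depend only on $D$, $T$, $\ff$, $\fg$ and the law of $M$. Since $n\ge2$, constant factors are absorbed in $n^\kappa$. We set $c_f=\max\{0,\max\ff'\}$. From $\ff'(v)\le\kappa-c|v|^{q-1}$, we obtain for $a\in\R$ and $v\ne0$ that
\begin{equation}\label{fineq}
\frac{\ff(a+v)-\ff(a)}{v}\le\min\{c_f,\ \kappa-c|v|^{q-1}\},\qquad c_f+1-\ff'(a)\ge c(1+|a|)^{q-1}.
\end{equation}

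A reduced system of dimension $r$ has the form
\begin{equation}\label{rom}
dx_r(t)=[A_rx_r(t)+B_ru(t)+f_r(x_r(t))]dt+\sum_{i=1}^dN_{r,i}x_r(t-)dM_i(t),\quad y_r=C_rx_r,
\end{equation}
with $x_r(0)=0$. The Galerkin model for $V\in\R^{n^D\times r}$ with $V^\top V=I$ is given by
\begin{equation}\label{galerkin}
A_r=V^\top AV,\quad B_r=V^\top B,\quad f_r=V^\top f(V\cdot),\quad N_{r,i}=V^\top N_iV,\quad C_r=CV.
\end{equation}
Both \eqref{fom} and its Galerkin model have locally Lipschitz and one-sided Lipschitz coefficients. Hence they have unique global solutions for $u\in L^2_T$, see \cite{gyongy}. We write $\Pi=VV^\top$ and $\Pi^\perp=I-\Pi$. Our goal is to bound $\|x-Vx_r\|_{L^2_T}$ by a small multiple of $\|u\|_{L^2_T}$. Multiplying such a bound by $\|C\|_2$ gives one for $y-y_r$.

\section{Pathwise solutions and their regularity}\label{sec_reg}

\subsection{Pathwise solutions of \eqref{state}}

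Choose $\rho_0\in(0,1]$ such that $\fg$ is bounded and holomorphic on $U=\{\zeta\in\mathbb C:\dist(\zeta,[0,1])<2\rho_0\}$ and $\operatorname{Re}(1+\fg^\top z)\ge c$ on $U\times\operatorname{supp}\nu$. Then
\[
X_t=\fg^\top M(t)-\frac t2\fg^\top K_0\fg+\sum_{s\le t}\big[\log(1+\fg^\top\Delta M(s))-\fg^\top\Delta M(s)\big]
\]
is a holomorphic function on $U$ that is real on $[0,1]$. Let $\|\cdot\|_*$ be the maximum norm on $\{\dist(\zeta,[0,1])\le\rho_0\}$. We write $\expn^{X_t}$ for the diagonal matrix with entries $\expn^{X_t(\zeta_j)}$, which is a multiple of $I$ if $D\ge2$. These entries are the stochastic exponentials of $\fg(\zeta_j)^\top M$. By the product rule, $x=\expn^Xw$, where
\begin{equation}\label{rode}
\dot w=\expn^{-X}\big[A\expn^Xw+Bu+f(\expn^Xw)\big],\qquad w(0)=0.
\end{equation}
For a fixed path of $M$, equation \eqref{rode} has a unique global solution for every integrable $u$, by \eqref{fineq}. This defines $x(t,u)$ also for controls that are not adapted.

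\begin{lem}\label{lem_lip}
There is a measurable process $\Gamma\ge0$ such that $\Gamma(s)$ depends only on the increments of $M$ after time $s$, $\E\Gamma(s)^4\le n^\kappa$, and pathwise
\[
\|x(t,u)-x(t,\tilde u)\|_2\le\int_0^t\Gamma(s)\|u(s)-\tilde u(s)\|_2ds
\]
for all $t\le T$ and all integrable $u,\tilde u$.
\end{lem}
\begin{proof}
The difference of two solutions of \eqref{rode} solves a linear equation with forcing $\expn^{-X}B(u-\tilde u)$. Its matrix is $\expn^{-X}A\expn^X$ plus a diagonal matrix with entries at most $c_f$. The off-diagonal entries are nonnegative. Therefore, the transition matrix lies entrywise between zero and that of $\expn^{-X}(A+c_fI)\expn^X$. In the original variables, the latter becomes the fundamental solution $\Phi(t,s)$ of $d\Phi=(A+c_fI)\Phi\,dt+\sum_iN_i\Phi\,dM_i$. So the inequality holds with $\Gamma(s)=\|B\|_2\sup_{t\in[s,T]}\|\Phi(t,s)\|_2$. We have $A\le0$, $\|N_i\|_2\le\kappa$ and bounded jumps. Ito's formula, the Burkholder--Davis--Gundy inequality and Gronwall's lemma thus give $\E\sup_t\|\Phi(t,s)e_j\|_2^4\le\kappa$ for each column.
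\end{proof}

\subsection{Regularity that is uniform in the control}

Let $\nabla z_j=z_{j+1}-z_j$. The next notion is a discrete form of analyticity with a radius that shrinks linearly towards the boundary.

\begin{defn}\label{def_reg}
Let $\delta,\rho\in(0,1]$. A vector $z\in\R^n$ is called $(H,\delta,\rho)$-regular if $\|z\|_\infty\le H$ and
\[
|\nabla^kz_j|\le H\Big(\frac{k}{\delta\min\{j,\ n+1-j-k,\ \rho/h\}}\Big)^k\quad\text{for all }k\ge1,\ 1\le j\le n-k.
\]
A vector in $\R^{n^D}$ is called regular if its restrictions to all axis parallel grid lines are.
\end{defn}

\begin{thm}\label{thm_reg}
Let $m\ge1$, $\tau\in(0,1]$ and $0\le t_0\le t\le T$. Fix a path of $M$ and an integrable $u$ that vanishes on $[0,t_0]$. Suppose that $\|X_s-X_t\|_*\le m$ for $\max\{t_0,t-\tau\}<s\le t$. Then $x(t,u)$ is $(H,\expn^{-\kappa m},\sqrt\tau)$-regular with $H=\kappa n^2\expn^m\sup_{s\le t}\|x(s,u)\|_\infty$.
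\end{thm}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The point is that the last two parameters do not depend on the size of $u$. The probability that the noise violates the hypothesis is controlled by $\varpi(m,\tau):=\mathbb P(\sup_{s\le\tau}\|X_s\|_*>m/2)$.

\begin{lem}\label{lem_tail}
For $m\ge1$ and $\tau\in(0,1]$, we have $\varpi(m,\tau)\le\kappa\tau^{cm}$. If $\nu=0$, then $\varpi(1,\tau)\le\kappa\expn^{-c/\tau}$.
\end{lem}
\begin{proof}
If $\|X_s\|_*>m/2$, then one of the four harmonic functions $Z_s\in\{\pm\operatorname{Re}X_s,\pm\operatorname{Im}X_s\}$ exceeds $m/3$ at a point within distance $\rho_0$ of $[0,1]$. For $\lambda\ge0$, the function $\expn^{\lambda Z_s}$ is subharmonic. Hence its integral over $U$ is then at least $c\expn^{\lambda m/3}$. For fixed $\zeta\in U$, the process $Z(\zeta)$ is a real L\'evy process whose jumps, and whose mean and variance at time one, are bounded uniformly in $\zeta$. The L\'evy--Khintchine formula and Doob's inequality yield $\E\sup_{s\le\tau}\expn^{\lambda Z_s(\zeta)}\le4\expn^{\tau\psi(\lambda)}$. Here $\psi(\lambda)=\kappa\expn^{\kappa\lambda}$ in general, and $\psi(\lambda)=\kappa(\lambda+\lambda^2)$ if $\nu=0$. Markov's inequality gives $\varpi\le\kappa\exp(\tau\psi(\lambda)-\lambda m/3)$. We take $\lambda=c\log(1/\tau)$ and $\lambda=c/\tau$, respectively.
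\end{proof}

\section{Gramians and dominant subspaces}\label{sec_gram}

\subsection{The linear Gramian}

Let $P_0=\int_0^\infty\expn^{A_1t}B_1B_1^\top\expn^{A_1t}dt$, which solves
\begin{equation}\label{lyap}
A_1P_0+P_0A_1=-B_1B_1^\top.
\end{equation}

\begin{defn}
Let $V_1$ have $n$ rows and orthonormal columns, and set $\Pi_1^\perp=I-V_1V_1^\top$. We say that $V_1$ has linear accuracy $\Lambda\ge1$ if $\|\Pi_1^\perp P_0^{\frac12}\|_2\le\expn^{-\Lambda}$.
\end{defn}

We use $P_0$ only through the exponential vectors $\Psi(\omega)=(\expn^{-\omega j})_{j=1}^n$. Since $P_0$ is invariant under the reflection $j\mapsto n+1-j$, all statements about $\Psi$ hold for its reflection, too.

\begin{lem}\label{lem_exp}
For real $\omega\ge h$, we have $\Psi(\omega)\Psi(\omega)^\top\le P_0$. If $V_1$ has linear accuracy $\Lambda$, then
\begin{equation}\label{hadamard}
\|\Pi_1^\perp\Psi(h+a-\mathrm i\xi)\|_2\le\sqrt n\exp\Big(-\frac\Lambda2\min\Big\{1,\frac a{|\xi|}\Big\}\Big),\qquad a>0,\ \xi\in\R.
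\end{equation}
\end{lem}
\begin{proof}
Let $s=2(\cosh\omega-1)/h^2\ge1$ and $b=(1,\expn^{-\omega(n+1)})^\top$. Then $(sI-A_1)\Psi(\omega)=B_1b$, so that $\Psi(\omega)=\int_0^\infty\expn^{A_1t}B_1b\expn^{-st}dt$. The Cauchy--Schwarz inequality gives $(z^\top\Psi(\omega))^2\le z^\top P_0z\,\|b\|_2^2/(2s)\le z^\top P_0z$ for all $z$.

Consequently, the entire function $\Pi_1^\perp\Psi(h+\cdot)$ is bounded by $\expn^{-\Lambda}$ on the positive real axis. It is bounded by $\sqrt n$ in the right half plane. We apply the three lines theorem to the logarithm of the variable in each of the two quadrants. This gives the bound $\sqrt n\exp(-\frac{2\Lambda}\pi\arctan(a/|\xi|))$ at $a-\mathrm i\xi$, which implies \eqref{hadamard}.
\end{proof}

\subsection{Limits of global Gramians}

In this subsection, $D=1$ and $C=\frac1n\mathbf 1_n^\top$. The Gramians in \cite{redmann23} are matrices $P,Q>0$ with
\begin{align}
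(A+c_1I)P^{-1}+P^{-1}(A+c_1I)+\sum_{i,j}N_iP^{-1}N_jk_{ij}&\le-P^{-1}BB^\top P^{-1},\label{lmiP}\\
(A+c_1I)Q+Q(A+c_1I)+\sum_{i,j}N_iQN_jk_{ij}&\le-C^\top C.\label{lmiQ}
\end{align}
We consider shifts $c_1\ge0$, as in the experiments there. Then \eqref{lmiP} implies $AP+PA\le-BB^\top$ and hence $P\ge P_0$. The a priori bound in \cite{redmann23} is twice the sum of the truncated Hankel singular values $\sigma_k=\sqrt{\lambda_k(PQ)}$, where eigenvalues are ordered decreasingly. Its hypotheses imply that, for some $c_2$ and all $x,z\in\R^n$,
\begin{align}
\langle x,P^{-1}f(x)\rangle_2&\le c_2\|P^{-\frac12}x\|_2^2,\label{monP}\\
\langle x-z,Q(f(x)-f(z))\rangle_2&\le c_2\|Q^{\frac12}(x-z)\|_2^2.\label{lipQ}
\end{align}

\begin{prop}\label{prop_nogo}
Let $c_1\ge0$ and $1\le r\le n/8$. If $P$ satisfies \eqref{lmiP} and \eqref{monP}, then $\lambda_{r+1}(P)\ge cnr^{-3}$. If, in addition, $Q$ satisfies \eqref{lmiQ} and \eqref{lipQ}, then $Q$ is diagonal and $\sigma_{r+1}\ge cn^{-3}$.
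\end{prop}
\begin{proof}
Scaling $x$ to infinity in \eqref{monP} gives $\langle x,P^{-1}x^{\circ q}\rangle_2\ge0$, where $\circ$ marks componentwise powers. So $\|P^{-\frac12}x\|_2$ does not increase along $\dot x=-x^{\circ q}$. At time $\eta^{1-q}/(q-1)$, this flow maps $\psi$ to $\eta S_\eta(\psi)$, with $S_\eta$ as in Lemma \ref{lem_step}. Apply that lemma to a dominant $r$-dimensional eigenspace of $P$ to obtain an index $i$. Let $\psi_j=\sinh(\zeta_j-\zeta_i)$ and $\eta=1/(1200r)$. The vector $\psi$ is a combination of $\Psi(h)$ and its reflection with coefficients of modulus at most $\expn/2$. Thus $\|P^{-\frac12}\psi\|_2\le\expn$ by Lemma \ref{lem_exp}. We conclude that $\frac\eta{12}\sqrt{n/r}\le\expn\sqrt{\lambda_{r+1}(P)}$.

Scaling in \eqref{lipQ} gives $\langle x-z,Q(x^{\circ q}-z^{\circ q})\rangle_2\ge0$. With $z=e_j$, $x=e_j+tv$ and $t\to0$, we find $v_j(Qv)_j\ge0$ for all $v$. Hence $Q$ is diagonal. The diagonal of \eqref{lmiQ} now yields $4h^{-2}Q_{jj}\ge n^{-2}$. Therefore, $\sigma_{r+1}^2\ge\lambda_n(Q)\lambda_{r+1}(P)\ge cn^{-6}$.
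\end{proof}

For large $n$, the sum of truncated Hankel singular values of such Gramians can therefore not certify accuracy $n^{-4}$ unless $r>n/8$.

\subsection{Relevance of the linear Gramian}

\begin{thm}\label{thm_approx}
Let $V_1$ have linear accuracy $\Lambda$, and let $\im[V_1]$ contain the first $n_s\in\{0,\dots,n\}$ sine modes. Then every $(H,\delta,\rho)$-regular $z\in\R^n$ satisfies
\[
\|\Pi_1^\perp z\|_2\le n^\kappa H\exp\big(-c\,\delta\min\{\Lambda,\ \rho(\Lambda+n_s)\}\big).
\]
\end{thm}
\begin{proof}
Let $c_0$ be a small absolute constant. We prove the bound $n^\kappa H\expn^{-k}$ in two cases:
\begin{itemize}
\item[(i)] $\rho=1$, and $k$ is the largest even integer with $k\le c_0\delta\Lambda$;
\item[(ii)] $\rho$ is arbitrary, and $k$ is the largest even integer with $k\le c_0\delta\min\{\Lambda,\rho n_s\}$.
\end{itemize}
This suffices, because $z$ is also $(H,\delta\rho,1)$-regular and we can take the better of the two bounds. We may assume $k\ge2$. Vectors $v\in\R^n$ are extended by zero to $\mathbb Z$. With $\hat v(\omega)=\sum_jv_j\expn^{\omega j}$, Fourier inversion gives, for each $a>0$,
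\begin{equation}\label{inversion}
\Pi_1^\perp v=\frac1{2\pi}\int_{-\pi}^\pi\hat v(\omega)\,\Pi_1^\perp\Psi(\omega)\,d\xi,\qquad\omega=h+a-\mathrm i\xi.
\end{equation}

\emph{Step 1: short vectors.} Let $|v|\le H$ and $v_j=0$ for $j>32k$. With $a=\pi$, \eqref{hadamard} and \eqref{inversion} give $\|\Pi_1^\perp v\|_2\le n^{3/2}H\expn^{32\pi k+1-\Lambda/2}\le n^\kappa H\expn^{-k}$.

\emph{Step 2: smooth vectors.} Let $k\le J\le n$. Suppose that $v_j=0$ for $j>8J$ and
\begin{equation}\label{smooth}
|v|\le2H,\qquad|\nabla^kv|\le2H\big(8k/(\delta J)\big)^k\quad\text{on }\mathbb Z.
\end{equation}
Take $a=k/J$. We have $(1-\expn^\omega)^k\hat v(\omega)=\sum_j\nabla^kv_j\expn^{\omega(j+k)}$ and $|1-\expn^\omega|\ge2|\xi|/\pi$. Hence
\[
|\hat v(\omega)|\le\kappa nH\expn^{9k}\min\big\{1,\ \big(4\pi a/(\delta|\xi|)\big)^k\big\}.
\]
If $|\xi|\ge4\pi\expn^{10}a/\delta$, this is at most $\kappa nH\expn^{-k}$. For all other $\xi$, the right side of \eqref{hadamard} is at most $\sqrt n\exp(-\delta\Lambda/(8\pi\expn^{10}))\le\sqrt n\expn^{-10k}$. So $\|\Pi_1^\perp v\|_2\le n^\kappa H\expn^{-k}$ by \eqref{inversion}.

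\emph{Step 3: decomposition of $z$.} Let $J_0=\rho/(8h)$. If $J_0<4k$, we are in case (i) with $n<32k$, and Step 1 applies to $z$. Otherwise, let $J_i=2^{-i}J_0$, and let $i_*$ be the first index with $J_{i_*}<4k$. We use discrete Ehrenpreis cutoffs, cf. \cite[Section 1.4]{hormander}. Let $\chi^J$ be the indicator of $\{j\le J\}$, convolved $k$ times with the uniform distribution on $\{0,\dots,\lfloor J/k\rfloor\}$. It equals $1$ for $j\le J$, vanishes for $j>2J$ and satisfies $|\nabla^l\chi^J|\le(2k/J)^l$ for $0\le l\le k$. We split
\[
\chi^{J_0}z=\chi^{J_{i_*}}z+\sum_{i<i_*}(\chi^{J_i}-\chi^{J_{i+1}})z.
\]
Step 1 applies to the first term. Let $J=J_i\ge4k$ and $\chi=\chi^J-\chi^{J/2}$. Then $|\nabla^l\chi|\le2(4k/J)^l$. All nodes within distance $k$ of the support of $\chi$ satisfy $\min\{j,n+1-j,\rho/h\}\ge J/4$. So differences of $z$ of order $l\le k$ formed with these nodes are bounded by $H(4k/(\delta J))^l$. The Leibniz rule
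\begin{equation}\label{leibniz}
\nabla^k(\chi z)_j=\sum_{l=0}^k\binom kl\nabla^{k-l}\chi_j\,\nabla^lz_{j+k-l}
\end{equation}
shows that $\chi z$ satisfies \eqref{smooth}, and Step 2 applies. The part of $z$ near the right boundary is treated by reflection.

It remains to consider $v_j=(1-\chi_j^{J_0}-\chi_{n+1-j}^{J_0})z_j$. The same argument gives \eqref{smooth} with $J=J_0$. In case (i), we have $n\le8J_0$ and Step 2 applies. In case (ii), we use that $v$ vanishes at the $k$ nodes next to either end. Thus $(h^2A_1)^{k/2}v$ has the entries $\nabla^kv_{j-k/2}$. Since $\Pi_1^\perp$ annihilates the first $n_s$ sine modes, \eqref{eigs} yields
\[
\|\Pi_1^\perp v\|_2\le(2n_sh)^{-k}\|(h^2A_1)^{k/2}v\|_2\le2\sqrt nH\Big(\frac{32k}{\delta\rho n_s}\Big)^k\le2\sqrt nH\expn^{-k}.
\]
Adding the $O(\log n)$ pieces concludes the proof.
\end{proof}

\section{Particular reduced order model}\label{sec_rom}

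Our error bound holds for every $V_1$ with a given linear accuracy, however it was computed. A particular choice is the following. Take $P=P_0$ or any $P\ge P_0$. Let the columns of $V_1$ be an orthonormal basis for the span of $k$ dominant eigenvectors of $P$ and of the first $n_s$ sine modes. Then use \eqref{galerkin} with $V=V_1^{\otimes D}$.

\begin{prop}\label{prop_decay}
This choice gives $\|\Pi_1^\perp P_0^{\frac12}\|_2^2\le\lambda_{k+1}(P)$. Moreover, for $2l<n$,
\[
\lambda_{2l+1}(P_0)\le(n+1)^4\exp\Big(-\frac{\pi^2l}{2\log(2n+2)}\Big).
\]
\end{prop}
\begin{proof}
The first claim follows from $\Pi_1^\perp P_0\Pi_1^\perp\le\Pi_1^\perp P\Pi_1^\perp\le\lambda_{k+1}(P)I$. For the second, we use \cite[Theorem 2.1 and Corollary 3.2]{beckermann}. If $-A_1$ is symmetric with spectrum in $[a,b]\subset(0,\infty)$ and $B_1$ has two columns, then the solution of \eqref{lyap} satisfies $\lambda_{2l+1}\le4\exp(-\pi^2l/\log(4b/a))\lambda_1$. Here $a=4$, $b=4h^{-2}$ and $\lambda_1\le h^{-4}/8$.
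\end{proof}

For $D=1$, one can take any solution $P$ of \eqref{lmiP} with $c_1\ge0$, such as the one of minimal trace used in \cite{redmann23}. With $n_s=0$, the model is then BT for the pair $(P,Q)$, where $Q$ is a multiple of the identity. This $Q$ satisfies \eqref{lipQ}, whereas \eqref{monP} is not required.

\section{Error analysis of the reduced system}\label{sec_error}

\begin{thm}\label{thm_main}
Let Assumption \ref{ass} hold. Suppose that $V_1$ has linear accuracy $\Lambda\ge1$ and that $\im[V_1]$ contains the first $n_s\ge0$ sine modes. Let $x_r$ be the state of the Galerkin model with $V=V_1^{\otimes D}$. Then, for all $u\in L^2_T$,
\begin{equation}\label{main}
\|x-Vx_r\|_{L^2_T}\le n^\kappa\expn^{-c\Theta}\|u\|_{L^2_T},\qquad
\Theta=\begin{cases}\Lambda&\text{if }M=0,\\ \min\{\Lambda,(\Lambda+n_s)^{2/3}\}&\text{if }\nu=0,\\ \log^2\Lambda&\text{in general.}\end{cases}
\end{equation}
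The constants $\kappa,c>0$ are independent of $n$, $V_1$, $\Lambda$, $n_s$ and $u$.
\end{thm}

\begin{kor}\label{cor_dim}
Let $\epsilon\in(0,1)$ and $L=\log(n/\epsilon)$. The construction of Section \ref{sec_rom} with $P=P_0$ achieves $\|x-Vx_r\|_{L^2_T}\le\epsilon\|u\|_{L^2_T}$ for all $u\in L^2_T$ in a dimension $r$ with
\[
r^{1/D}\le\begin{cases}\kappa L\log n&\text{if }M=0,\\ \kappa(L\log n+L^{3/2})&\text{if }\nu=0,\\ \exp(\kappa\sqrt L)&\text{in general.}\end{cases}
\]
\end{kor}
\begin{proof}
By Proposition \ref{prop_decay}, linear accuracy $\Lambda$ needs at most $\kappa(\Lambda+\log n)\log n$ eigenvectors. Take $\Lambda=\kappa L$ in the first two cases and $\Lambda=\exp(\kappa\sqrt L)$ in the third. Take $n_s=\lceil\Lambda^{3/2}\rceil$ in the second case and $n_s=0$ otherwise. If this asks for $n$ or more vectors, use the whole space.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
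\item In the setting of Section \ref{sec_rom}, let $\Lambda=\frac12\log(1/\lambda_{k+1}(P))\ge1$. Suppose that $M=0$, or that $\nu=0$ and $n_s\ge\Lambda^{3/2}$. Then \eqref{main} bounds the error by $n^\kappa\lambda_{k+1}(P)^c\|u\|_{L^2_T}$, a power of the first truncated eigenvalue.
\item The function $f_r$ is a polynomial in $r$ variables. Once its coefficients are computed, an evaluation costs $O(r^{q+1})$ operations.
\item The constants are not optimized, so \eqref{main} gives rates and is not a tight numerical error indicator. It does not cover the oblique projection with nondiagonal $Q$ in the experiments of \cite{redmann23}. We do not claim that the exponent $2/3$ is optimal.
\item For $D=2$, the tensor product cannot be replaced by the range of the Gramian of $(A,B)$, even if $M=0$. That range is orthogonal to the $A$-invariant space of grid functions that are odd under both reflections. If $x$ always had this property, so would $f(x)$. Using short pulses, so would $f(Bb)$ for every $b$. The alternating sum over the four corner nodes would then give $\ff(a+a')=\ff(a)+\ff(a')$ for all $a,a'$, which is false.
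\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\emph{Step 1: the projection error.} An adapted control may be concentrated on rare paths of the noise. We therefore split the control pathwise in a way that preserves independence. Fix $t\le T$, $m\ge1$ and $\tau\in(0,1]$. For $s\in[0,t]$, consider the event
\[
\mathcal B_s=\Big\{\sup_{\max\{s,t-\tau\}\le s'\le t}\|X_{s'}-X_t\|_*>m\Big\}.
\]
It decreases in $s$, depends only on the increments of $M$ after $s$ and has probability at most $\varpi(m,\tau)$. For a given path, let $t_0$ be the supremum of all $s$ for which $\mathcal B_s$ occurs, and let $t_0=0$ if there is none. Then Theorem \ref{thm_reg} applies to $\tilde u=u1_{(t_0,t]}$. By Lemma \ref{lem_lip},
\[
\sup_{s\le t}\|x(s,\tilde u)\|_2\le\int_0^t\Gamma(s)\|u(s)\|_2ds,\qquad\|x(t,u)-x(t,\tilde u)\|_2\le\int_0^t1_{\mathcal B_s}\Gamma(s)\|u(s)\|_2ds.
\]
We have $\Pi^\perp=\sum_{i=1}^D(V_1V_1^\top)^{\otimes(i-1)}\otimes\Pi_1^\perp\otimes I^{\otimes(D-i)}$. So we can apply Theorem \ref{thm_approx} to $x(t,\tilde u)$ on each grid line. This yields
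\[
\|\Pi^\perp x(t)\|_2\le n^\kappa\int_0^t(\epsilon_1+1_{\mathcal B_s})\Gamma(s)\|u(s)\|_2ds,
\]
where $\epsilon_1=\exp\big(m-c\expn^{-\kappa m}\min\{\Lambda,\sqrt\tau(\Lambda+n_s)\}\big)$. The factor $(\epsilon_1+1_{\mathcal B_s})\Gamma(s)$ is independent of $u(s)$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\|\Pi^\perp x\|_{L^2_T}\le n^\kappa\big(\epsilon_1+\varpi(m,\tau)^{1/4}\big)\|u\|_{L^2_T}.
\]
In the same way, Lemma \ref{lem_lip} gives $\|x\|_{L^2_T}\le n^\kappa\|u\|_{L^2_T}$, so we may assume that $\Lambda$ is large.

If $M=0$, take $m=\tau=1$ and note that $\varpi=0$. If $\nu=0$, take $m=1$ and $\tau=(\Lambda+n_s)^{-2/3}$. In general, take $\tau=1/\Lambda$ and $m=\log\Lambda/(4\kappa)$, so that $\epsilon_1\le\exp(m-c\Lambda^{1/4})$. Using Lemma \ref{lem_tail}, we obtain in each case
\begin{equation}\label{proj}
\|\Pi^\perp x\|_{L^2_T}\le n^\kappa\expn^{-c\Theta}\|u\|_{L^2_T}.
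\end{equation}

\emph{Step 2: a higher moment.} We apply Ito's formula to $\sum_jx_j^{q+1}\ge0$. Summation by parts shows that $\langle x^{\circ q},Ax\rangle_2\le0$. The noise contributes at most $\kappa\sum_jx_j^{q+1}$ to the drift, since the jumps are bounded. By Young's inequality, the drift is at most $-c\sum_jx_j^{2q}+\kappa\|x\|_2^2+\kappa\|Bu\|_2^2$. After localization, we find
\begin{equation}\label{moment}
\E\int_0^T\big(\|x\|_2^2+\|x\|_2^{2q}\big)dt\le n^\kappa\|u\|_{L^2_T}^2.
\end{equation}

\emph{Step 3: the Galerkin error.} Let $z=Vx_r$ and $v=\Pi x-z$, so that $x-z=v+\Pi^\perp x$ and
\[
dv=\Pi[A(x-z)+f(x)-f(z)]dt+\sum_{i=1}^d\Pi N_i(x-z)(t-)dM_i.
\]
Since $A=A^\top\le0$, we have $\langle v,A(v+\Pi^\perp x)\rangle_2\le\frac14\|A\|_2\|\Pi^\perp x\|_2^2$. The function $\varphi(a)=c_fa-\ff(a)$ is nondecreasing, and
\[
\langle v,f(x)-f(z)\rangle_2=c_f\|v\|_2^2+\sum_j\big(z_j-(\Pi x)_j\big)\big(\varphi(x_j)-\varphi(z_j)\big).
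\]
A term of this sum can be positive only if $z_j$ lies between $(\Pi x)_j$ and $x_j$. It is then at most $|(\Pi^\perp x)_j|\,|\varphi(x_j)-\varphi((\Pi x)_j)|$. Since $\|\Pi x\|_2,\|\Pi^\perp x\|_2\le\|x\|_2$, the drift of $\|v\|_2^2$ is at most
\[
\kappa\|v\|_2^2+n^\kappa\|\Pi^\perp x\|_2\big(\|x\|_2+\|x\|_2^q\big).
\]
Localization, Gronwall's lemma and \eqref{moment} yield $\sup_{t\le T}\E\|v(t)\|_2^2\le n^\kappa\|\Pi^\perp x\|_{L^2_T}\|u\|_{L^2_T}$. Together with \eqref{proj}, this proves \eqref{main}.
\end{proof}

\section{Lower bounds for the reduced dimension}\label{sec_lower}

Let $D=1$ and $\epsilon=n^{-b}$ for a fixed $b>0$. Corollary \ref{cor_dim} gives $r=O(\log^2n)$ without jumps and $r=\exp(O(\sqrt{\log n}))$ in general. We show that neither order can be improved.

\subsection{Arbitrary smooth reduced systems}

The first bound already comes from the linearization. It uses a Hankel operator and geometrically spaced nodes in the manner of \cite{newman}.

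\begin{thm}\label{thm_low1}
Let $D=1$ and $C=\frac1n\mathbf 1_n^\top$. There is an $r_0$, depending only on $T$ and $\ff'(0)$, such that the following holds for $r_0\le r\le\frac14\log^2n$. Consider any globally solvable system \eqref{rom} of dimension at most $r$ with $f_r\in C^1$ and $f_r(0)=0$. If $\|y-y_r\|_{L^2_T}\le\epsilon\|u\|_{L^2_T}$ for all $u\in L^2_T$, then $\epsilon\ge\expn^{-15\sqrt r}$.
\end{thm}
\begin{proof}
Let $u$ be bounded and deterministic. Apply the control $\alpha u$ and divide both states by $\alpha$. As $\alpha\to0$, the drifts of the rescaled equations converge locally uniformly to their linearizations. By stopping and Gronwall's lemma, the solutions converge uniformly in probability. Fatou's lemma transfers the error bound to the linearized systems. Jensen's inequality then transfers it to their means. Hence the deterministic system $(A+\ff'(0)I,B,C)$ is within $\epsilon$ of a linear system of dimension at most $r$.

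Use only the first input, restrict it to $[0,T/2]$ and observe the output on $[T/2,T]$. The reduced map then has rank at most $r$. Thus $\epsilon$ is at least the $(r+1)$-th singular value of the Hankel operator $\mathcal H$ on $L^2(0,T/2)$ with kernel
\[
\sum_{l\text{ odd}}\frac4{nh}\cos^2\Big(\frac{\pi lh}2\Big)\expn^{-(\mu_l-\ff'(0))(t+s)}.
\]
Here we used that $\sum_j\sin(\pi l\zeta_j)$ equals $\cot(\pi lh/2)$ for odd $l$ and zero for even $l$. All coefficients are nonnegative, and they are at least $2$ if $\mu_l\le2h^{-2}$.

We have $\sqrt{\mu_{l+2}}-\sqrt{\mu_l}\le2\pi$ and $\expn^{4\sqrt r}\le n^2$. For large $r$, we can therefore select $r+1$ exponents $\alpha_i=\mu_{l_i}-\ff'(0)$ with coefficients at least $2$ and
\[
\sqrt r+2i/\sqrt r\le\log\alpha_i\le\sqrt r+(2i+1)/\sqrt r,\qquad0\le i\le r.
\]
So $\lambda_{r+1}(\mathcal H)$ is at least twice the smallest eigenvalue of the Gram matrix of the functions $\expn^{-\alpha_it}$ in $L^2(0,T/2)$. This matrix differs from the Cauchy matrix $G=(1/(\alpha_i+\alpha_j))$ by at most $(r+1)\exp(-T\expn^{\sqrt r})$ in norm. Cauchy's formula and $\int_0^\infty\log\coth(s/2)ds=\pi^2/4$ give
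\[
(G^{-1})_{ii}=2\alpha_i\prod_{j\ne i}\Big(\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}\Big)^2\le2\expn^{4\sqrt r}\prod_{k\ge1}\coth^4\Big(\frac k{2\sqrt r}\Big)\le2\expn^{(4+\pi^2)\sqrt r}.
\]
Hence the smallest eigenvalue of $G$ is at least $1/\operatorname{tr}(G^{-1})\ge\expn^{-15\sqrt r}$ for large $r$. The claim follows.
\end{proof}

For large $n$, accuracy $n^{-b}$ thus requires a dimension of at least $c_b\log^2n$ with $c_b>0$.

\subsection{The effect of jumps}

A short burst of jumps amplifies the state, and the cubic term then turns a sign change into a steep front. The control can put this front anywhere.

\begin{thm}\label{thm_low2}
Let $D=d=T=1$, $\ff(v)=v-v^3$, $\fg=1$ and $M(t)=\mathcal P(t)-t$ for a Poisson process $\mathcal P$ of rate one. For each subspace $\im[V]$ of dimension $2\le r\le n/8$, there is a nonzero $u\in L^2_T$ with
\[
\|\Pi^\perp x\|_{L^2_T}\ge\sqrt n\,\expn^{-\kappa\log^2r}\|u\|_{L^2_T}.
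\]
\end{thm}
\begin{proof}
The state doubles at each jump and solves $\dot x=Ax+Bu-x^{\circ3}$ in between. Let $i$ be the index given by Lemma \ref{lem_step}. For $\vartheta\in[0,1]$, let $\psi$ be the value at time $1/2$ of the solution to $\dot z=Az+B(-\vartheta,1-\vartheta)^\top$, $z(0)=0$. Set $\psi_0=-\vartheta$ and $\psi_{n+1}=1-\vartheta$. Then
\[
\psi_j=\zeta_j-\vartheta-\sum_{l=1}^na_l\expn^{-\mu_l/2}\sin(\pi l\zeta_j),\qquad|a_l|\le h\cot\Big(\frac{\pi lh}2\Big)\le\frac2{\pi l},
\]
where $a_l$ are the sine coefficients of $(\zeta_j-\vartheta)_j$. By \eqref{eigs}, $|\nabla\psi_j/h-1|\le2\sum_l\expn^{-2l^2}<0.3$ for $0\le j\le n$. In particular, $\psi_i$ has opposite signs for $\vartheta=0$ and $\vartheta=1$. We fix $\vartheta$ with $\psi_i=0$.

Let $k$ be the smallest integer with $\eta:=2^{-k/4}\le1/(1200r)$, and let $\tau=2^{-k}=\eta^4$. For $t\ge1/2$ and $0\le j\le n+1$, define $\xi_j$ by $\dot\xi_j=-4^{\mathcal P(t)}\xi_j^3$ and $\xi_j(1/2)=\eta\psi_j$. This scalar flow is nonexpansive, so $|\nabla\xi_j|\le1.3\eta h$. Explicitly,
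\[
\xi(t)=\eta\tilde\eta S_{\tilde\eta}(\psi),\qquad\tilde\eta^{-2}=2\eta^2\int_{1/2}^t4^{\mathcal P(s)}ds.
\]
We set $u=\eta(-\vartheta,1-\vartheta)^\top$ up to time $1/2$ and $u=2^{\mathcal P}(\xi_0,\xi_{n+1})^\top$ afterwards. This control is adapted, and $\|u\|_{L^2_T}\le\kappa$.

Consider the event that $\mathcal P$ has exactly $k$ jumps in $(1/2,1/2+\tau]$ and no others in $[0,1]$. Its probability is $\expn^{-1}\tau^k/k!\ge\expn^{-\kappa\log^2r}$. On this event, the maximum principle gives $\|x\|_\infty\le\eta$ up to time $1/2$ and hence $\|x(1/2)-\eta\psi\|_\infty\le\eta^3$. Afterwards, $v=2^{-\mathcal P}x-\xi$ is continuous, with boundary values $v_0=v_{n+1}=0$. Summation by parts and the monotonicity of the cube give
\[
\frac d{dt}\|v\|_2^2\le-\frac2{h^2}\sum_{j=0}^n\nabla v_j(\nabla v_j+\nabla\xi_j)\le\frac1{2h^2}\sum_{j=0}^n(\nabla\xi_j)^2\le n\eta^2.
\]
Now let $t\in[1/2+2\tau,1/2+3\tau]$. Then $\|v(t)\|_2\le2\sqrt n\eta^3$ and $\eta/3\le\tilde\eta\le\eta$. By Lemma \ref{lem_step},
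\[
\|\Pi^\perp x(t)\|_2\ge2^k\Big(\frac{\eta^2}{36}\sqrt{\frac nr}-2\sqrt n\eta^3\Big)\ge\frac1{72}\sqrt{\frac n{r\tau}}.
\]
We square, integrate over this interval and multiply by the probability of the event.
\end{proof}

In this example, every approximation $Vx_r$ with accuracy $n^{-b}$ needs $r\ge\exp(c\sqrt{\log n})$ for large $n$, whatever the dynamics of $x_r$ are. If $M$ is replaced by a Wiener process with the same covariance $K=1$, then $O(\log^2n)$ states suffice.

\appendix
\section{Supporting lemmas}

The first lemma concerns steep fronts.

\begin{lem}\label{lem_step}
Let $S_\eta(\psi)_j=\psi_j(\eta^{q-1}+\psi_j^{q-1})^{-1/(q-1)}$. For each subspace of $\R^n$ of dimension $1\le r\le n/8$, there is an index $i\in\{1,\dots,n\}$ with the following property. If $\psi_i=0$, $\nabla\psi\ge h/2$ and $0<\eta\le1/(1200r)$, then $S_\eta(\psi)$ has distance at least $\frac1{12}\sqrt{n/r}$ from the subspace.
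\end{lem}
\begin{proof}
Let $s^i=(\operatorname{sgn}(j-i))_j$. Choose $2r$ disjoint blocks of $\lfloor n/(2r)\rfloor$ consecutive nodes. For a block with end points $i<i'$, the vector $s^i-s^{i'}$ is supported in the block and has squared norm at least $n/(4r)$. These $2r$ vectors are orthogonal. So one of them has squared distance at least $n/(8r)$ from the subspace. Hence some $s^i$ has distance at least $\frac16\sqrt{n/r}$. For $j\ne i$, we have $|s^i_j-S_\eta(\psi)_j|\le\eta/(\eta+|\zeta_j-\zeta_i|/2)$. Comparison with an integral gives $\|s^i-S_\eta(\psi)\|_2^2\le4\eta/h\le n/(144r)$.
\end{proof}

The other lemmas concern vector valued functions $v_j(s)$, absolutely continuous in $s$, on the cylinders $Z_R=\{(j,s)\in\mathbb Z\times\R:|j|\le R,\ -R^2\le s\le0\}$. Coefficients are bounded and measurable. Products, powers, moduli and inequalities are componentwise, and suprema include all components. Let $\mathcal A$ be a matrix with nonnegative off-diagonal entries and nonpositive row sums. We set
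\[
\mathcal Lv_j=\dot v_j-(v_{j+1}-2v_j+v_{j-1})-\mathcal Av_j,\qquad\mathcal L_bv_j=\mathcal Lv_j-b_j^+\nabla v_j+b_j^-\nabla v_{j-1}.
\]
We use the following comparison principle. Let finitely many scalar functions be nonpositive initially and satisfy $\dot\psi_\alpha\le\sum_{\alpha'}g_{\alpha\alpha'}\psi_{\alpha'}$ almost everywhere on $\{\psi_\alpha>0\}$. If $g$ is bounded and $g_{\alpha\alpha'}\ge0$ for $\alpha\ne\alpha'$, then they remain nonpositive. This follows from Gronwall's lemma for the sum of the positive parts.

Finally, let $\dd(j,s)=R-\max\{|j|,\sqrt{|s|}\}$. This function changes by at most $\ell$ if $j$ moves by at most $\ell$ and $s$ by at most $\ell^2$.

\begin{lem}[Lattice Keller--Osserman bound]\label{lem_ko}
Let $R\ge1$ and $\gamma>0$. Suppose that $\mathcal L_bv=\beta v$, $|b^\pm|\le1/R$, $\beta\le R^{-2}-\gamma|v|^{q-1}$ and $|v|\le H$ on $Z_R$. Define $W>0$ by $\gamma(W/2)^{q-1}=(32/R)^2$. Then $|v|\le\max\{W,2^{1-R/4}H\}$ on $Z_{R/2}$.
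\end{lem}
\begin{proof}
Let $\ell\le R$ be a positive integer. Suppose that $|v|\le\mu$ on a translate of $Z_\ell$ inside $Z_R$ and that $\gamma(\mu/2)^{q-1}\ge16\ell^{-2}$. In the translated coordinates, set $\phi=\mu/2+\mu(j^2-s)/\ell^2$. Then $\phi\ge\mu$ if $|j|=\ell$ or $s=-\ell^2$, and $\mathcal L_b\phi\ge-7\mu\ell^{-2}$ for $|j|<\ell$. Where $v>\phi$, we have $\beta v\le-7\mu\ell^{-2}$. The comparison principle for $\pm v-\phi$ gives $|v|\le\mu/2$ at the top centre of the translate.

We iterate this with $H_i=2^{-i}H$ and $\ell_i=\lceil4(\gamma H_{i+1}^{q-1})^{-1/2}\rceil$. Let $i_*$ be the first index with $H_{i_*}\le W$ or $i_*>R/4-1$. For $i<i_*$, we have $H_{i+1}>2^{i_*-1-i}W/2$. Hence $\sum_{i<i_*}\ell_i\le i_*+R/4\le R/2$. By induction, $|v|\le H_i$ where $\dd\ge\ell_0+\dots+\ell_{i-1}$, for $i\le i_*$. The case $i=i_*$ is the claim.
\end{proof}

\begin{lem}[Gradient estimate]\label{lem_grad}
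Let $\ell\ge1$ be an integer, and let $v$ be given on $\{-\ell,\dots,\ell+1\}\times[-\ell^2,0]$. Suppose that $\mathcal Lv+pv=F+pG$ for $1-\ell\le j\le\ell$, where $p=p(s)\ge0$ does not depend on $j$. Then
\[
|\nabla v_0(0)|\le3\ell^{-1}\sup|v|+3\ell\sup|F|+\sup|\nabla G|.
\]
\end{lem}
\begin{proof}
Let $\psi_i=v_i-v_{1-i}$ and $a_i=i-1/2$. Then $\psi_0=-\psi_1$, and $|(\mathcal L+p)\psi_i|\le2\sup|F|+2a_ip\sup|\nabla G|$ for $1\le i\le\ell$. With $S=2\ell^{-2}\sup|v|+2\sup|F|$, define
\[
\phi_i=2|s|\ell^{-2}\sup|v|+Sa_i(2\ell+1-a_i)+2a_i\sup|\nabla G|,\qquad1\le i\le\ell+1,
\]
and $\phi_0=-\phi_1$. The second difference of $\phi$ is at most $-\frac32S$ for $1\le i\le\ell$. Hence $(\mathcal L+p)\phi\ge|(\mathcal L+p)\psi|$. Moreover, $\phi\ge2\sup|v|$ if $i=\ell+1$ or $s=-\ell^2$. The comparison principle yields $|\psi_1(0)|\le\phi_1(0)=S(\ell+\frac14)+\sup|\nabla G|$.
\end{proof}

Let $\dd_k(j,s)=\min_{0\le i\le k}\dd(j+i,s)$. For functions on $Z_R$, we define
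\[
[v]_k=\sup_{\dd_k\ge0}\dd_k^k|\nabla^kv|,\qquad\|v\|_\theta=\sum_{k\ge0}\frac{\theta^k}{k!}[v]_k .
\]
The sum is finite, since $[v]_k=0$ for $k>2R$. By \eqref{leibniz}, $\|vw\|_\theta\le\|v\|_\theta\|w\|_\theta$.

\begin{lem}[Lattice analyticity]\label{lem_ana}
Suppose that $\mathcal L_bv+pv=(p+R^{-2})\sum_{l=1}^qa_lv^l$ on $Z_R$, with $p$ as in Lemma \ref{lem_grad}. Let $\mu=\sup_{Z_R}|v|$ and $\theta_0=1/100$. If
\begin{equation}\label{small}
R\big(\|b^+\|_{\theta_0}+\|b^-\|_{\theta_0}\big)+\sum_{l=1}^q\|a_l\|_{\theta_0}(2\mu)^{l-1}\le\frac1{12},
\end{equation}
then $\|v\|_{\theta_0}\le2\mu$. In particular, $|\nabla^kv_0(0)|\le2\mu(200k/R)^k$ for $1\le k\le R/2$.
\end{lem}
\begin{proof}
We may assume $\mu>0$. Let $G=\sum_la_lv^l$. We claim that, for $k\ge0$,
\begin{equation}\label{recursion}
[v]_{k+1}\le24(k+1)[v]_k+3R\sum_\pm\sum_{i=0}^k\binom ki[b^\pm]_{k-i}[v]_{i+1}+3[G]_k+2[G]_{k+1}.
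\end{equation}
Take $(j,s)$ with $\lambda:=\dd_{k+1}(j,s)>0$, and let $\ell=\lfloor\lambda/(2k+2)\rfloor$. If $\ell=0$, then $\lambda^{k+1}|\nabla^{k+1}v_j|\le2\lambda[v]_k\le4(k+1)[v]_k$.

If $\ell\ge1$, we apply Lemma \ref{lem_grad}, centred at $(j,s)$, to
\[
(\mathcal L+p)\nabla^kv=\nabla^kF+p\nabla^kG,\qquad F_j=b_j^+\nabla v_j-b_j^-\nabla v_{j-1}+R^{-2}G_j.
\]
This involves only the nodes $j-\ell,\dots,j+k+1+\ell$ and the times in $[s-\ell^2,s]$. There, $\dd\ge\lambda-\ell$, and $(\lambda/(\lambda-\ell))^{k+1}\le2$ by Bernoulli's inequality. Using \eqref{leibniz}, we obtain
\[
\lambda^{k+1}|\nabla^{k+1}v_j|\le\frac{6\lambda}\ell[v]_k+6\ell\sum_\pm\sum_{i=0}^k\binom ki[b^\pm]_{k-i}[v]_{i+1}+\frac{6\ell\lambda}{R^2}[G]_k+2[G]_{k+1}.
\]
Since $\lambda/(4k+4)\le\ell\le R/2$ and $\lambda\le R$, this proves \eqref{recursion}.

We multiply \eqref{recursion} by $\theta^{k+1}/(k+1)!$ and sum over $k$, using $\binom ki/(k+1)!\le1/((i+1)!(k-i)!)$. This gives
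\[
\|v\|_\theta\le\mu+24\theta\|v\|_\theta+3R\big(\|b^+\|_\theta+\|b^-\|_\theta\big)\|v\|_\theta+(2+3\theta)\|G\|_\theta.
\]
If $\theta\le\theta_0$ and $\|v\|_\theta\le2\mu$, then \eqref{small} yields $\|v\|_\theta\le\mu+0.49\|v\|_\theta<2\mu$. The function $\theta\mapsto\|v\|_\theta$ is a polynomial with value $\mu$ at zero. Hence it stays below $2\mu$ on $[0,\theta_0]$. The last claim follows from $\dd_k(0,0)=R-k$.
\end{proof}

\section{Proof of Theorem \ref{thm_reg}}\label{appB}

Let $w(s)=\expn^{X_t-X_s}x(s,u)$, and extend $w$ and $u$ by zero to negative times. Set $Y_s=X_s-X_t$ for $\max\{t_0,t-\tau\}<s\le t$ and $Y_s=0$ otherwise. Both $w$ and $u$ vanish up to time $t_0$. Hence $w$ solves the differential equation in \eqref{rode} on $[t-\tau,t]$, with $Y$ in place of $X$. On this interval, $\|Y\|_*\le m$ and $|w|\le H_0:=\expn^m\sup_{s\le t}\|x(s,u)\|_\infty$. Further, $w(t)=x(t,u)$.

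By symmetry, it suffices to treat grid lines in the first direction. We write $w=(w_1,\dots,w_n)$ with $w_j\in\R^{n^{D-1}}$. Fix $k\ge1$ and $1\le j_0\le n-k$. Define
\[
R_0=\min\{j_0,\ n+1-j_0-k,\ \sqrt\tau/h\},\quad\eta=\expn^{-\kappa_0m},\quad R_1=\eta R_0,\quad R_2=\eta^2R_0,\quad\delta=\frac{\eta^2}{400}.
\]
The constant $\kappa_0$ is chosen large, and the constants $\kappa$ below do not depend on it. We have to show that
\begin{equation}\label{goal}
|\nabla^kw_{j_0}(t)|\le H\big(k/(\delta R_0)\big)^k.
\end{equation}
If $\delta R_0\le k/2$, this follows from $|\nabla^kw|\le2^kH_0$. So we assume $\delta R_0>k/2$. Then $R_2>200k$. Since $hR_0\le1$, we also have $h\le2\delta\le\rho_0/4$.

\emph{Step 1: removing the controls.} If $D=1$, we set $\bar w=0$, $\bar x=0$ and $\mathcal A=0$. If $D\ge2$, then $Y$ does not depend on $\zeta$. Let $A'$, $B'$ and $u'$ be the matrices and controls of the other $D-1$ directions, and let $\mathcal A=h^2A'$. We define $\bar x=\expn^Y\bar w$ by
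\[
\dot{\bar w}=A'\bar w+\expn^{-Y}\big[B'u'+f(\expn^Y\bar w)\big],\qquad\bar w(t-\tau)=0.
\]
The difference $w_2-\bar w$ solves a linear equation with forcing $h^{-2}(w_3-2w_2+w_1)$. Its matrix is $A'$ plus a diagonal matrix with entries at most $c_f$. Hence $|\bar w|\le\kappa n^2H_0$.

In both cases, $v_j=w_j-\bar w$ satisfies $|v|\le H/2$ with $H=\kappa n^2H_0$, and $\nabla^kv=\nabla^kw$. We move the origin of time to $t$ and use $h^2$ as the unit of time. For $2\le j\le n-1$, we then have
\begin{equation}\label{veq}
\mathcal L_bv=(b^++b^-)v+h^2\expn^{-Y}\big[\ff(\bar x+\expn^Yv)-\ff(\bar x)\big],\qquad b^\pm(\zeta)=\expn^{Y(\zeta\pm h)-Y(\zeta)}-1,
\end{equation}
where $Y$ and $b^\pm$ are evaluated at $\zeta_j$. In particular, \eqref{veq} holds on the cylinder $Z_{R_1}$ centred at $j_0$. On $U'=\{\dist(\zeta,[0,1])\le\rho_0/2\}$, Cauchy's estimates give
\begin{equation}\label{bbound}
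|b^\pm|\le\expn^{\kappa m}h,\qquad|b^++b^-|\le\expn^{\kappa m}h^2.
\end{equation}

\emph{Step 2: the amplitude.} By \eqref{fineq} and \eqref{bbound}, the right side of \eqref{veq} equals $\beta v$, where $\beta\le\expn^{\kappa m}h^2-\gamma|v|^{q-1}$ and $\gamma=\expn^{-\kappa m}h^2$. Since $hR_1\le\eta$, Lemma \ref{lem_ko} applies on $Z_{R_1}$ for large $\kappa_0$. It gives
\begin{equation}\label{amp}
\mu:=\sup_{Z_{R_2}}|v|\le\max\{W,2^{-R_1/4}H\},\qquad h^2W^{q-1}\le\expn^{\kappa m}\eta^2R_2^{-2}.
\end{equation}
If $\mu>W$, we use $\expn^{-a}\le(k/a)^k$ for $a>0$. We obtain $|\nabla^kv_{j_0}|\le2^k\expn^{-R_1/6}H\le H(12k/R_1)^k$, which implies \eqref{goal}.

\emph{Step 3: analyticity.} Now let $\mu\le W$. Set $p=h^2(c_f+1-\ff'(\bar x))$. This function does not depend on $j$, and $p\ge ch^2(1+|\bar x|)^{q-1}$ by \eqref{fineq}. Taylor's formula turns \eqref{veq} into the equation of Lemma \ref{lem_ana} on $Z_{R_2}$ with
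\[
a_1=\frac{b^++b^-+h^2(c_f+1)}{p+R_2^{-2}},\qquad a_l=\frac{h^2\ff^{(l)}(\bar x)\expn^{(l-1)Y}}{l!\,(p+R_2^{-2})},\quad2\le l\le q.
\]
For each time and each component, $a_l$ and $b^\pm$ are holomorphic functions of $\zeta$ on $U'$. For such a function $a$, Cauchy's estimates give $[a]_i\le i!\,(2hR_2/\rho_0)^i\sup_{U'}|a|$. Since $hR_2\le\eta^2$, this yields $\|a\|_{\theta_0}\le2\sup_{U'}|a|$.

By \eqref{bbound}, $R_2|b^\pm|+|a_1|\le\expn^{\kappa m}\eta^2$ on $U'$. For $l\ge2$, we use $|\ff^{(l)}(\bar x)|\le\kappa(1+|\bar x|)^{q-l}$ and \eqref{amp} to find
\[
|a_l|(2\mu)^{l-1}\le\expn^{\kappa m}\frac{p^{\frac{q-l}{q-1}}\,(h^2W^{q-1})^{\frac{l-1}{q-1}}}{p+R_2^{-2}}\le\expn^{\kappa m}\eta^{\frac2{q-1}}.
\]
So \eqref{small} holds if $\kappa_0$ is large. Lemma \ref{lem_ana} gives $|\nabla^kv_{j_0}|\le H(200k/R_2)^k$ at the final time, which implies \eqref{goal}. As $\delta\ge\expn^{-(2\kappa_0+6)m}$, the proof is complete.\hfill\qedsymbol

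\end{document}
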